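\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\mode}{mode}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Exact fixed point algorithms\\ for the maximum entropy state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martin obtained the maximum entropy state of one observable as the least
fixed point of a Scott continuous map given by a formula. We ask when this
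can be done for all systems of $m$ independent observables on $n$ outcomes
and all interior expected values, if the map is to be evaluated exactly by a
terminating real number program built from elementary functions and
comparisons. In the Bayesian order it can be done if and only if $m=1$ or
$m\ge n-2$. For quantum states in the spectral order it can be done if and
only if $m=1$, $m=n^2-1$ or $n=2$. In the other cases even monotone maps
are ruled out.
\end{abstract}

\section{Introduction}

Take a die whose faces show $\sqrt0,\sqrt1,\ldots,\sqrt5$. If we are told
the average roll, the maximum entropy principle~\cite{jaynes} selects a
distribution on the faces, and Martin~\cite{martin} showed how to reach it
from below. He gave a short formula, made of exponentials, logarithms and
sorting, for a Scott continuous map in the Bayesian order whose least fixed
point is that distribution. If we are told the variance as well, the
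principle again selects a distribution, and one expects a longer formula of
the same kind. We will prove that there is none.

Something must be asked of the map, since every state is the least fixed
point of a constant map. We ask only that it can be evaluated exactly from
the data in finitely many steps. A step may be an arithmetic operation, a
comparison, an elementary function, or the extraction of the real roots of
a polynomial. Loops and arbitrary real constants are allowed. For $m$
independent observables on $n$ outcomes, with expected values ranging over
the interior of the feasible region, we find the following.

\begin{enumerate}
\item[(i)] A Scott continuous map of this kind exists if and only if a most
likely outcome of the maximum entropy state can be computed exactly. This
is always so when $m=1$ or $m\ge n-2$ (Section~\ref{s:mode}).
\item[(ii)] When $2\le m\le n-3$, almost every choice of observables admits
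no such map, even if we require only monotonicity, and even if we replace
the Bayesian order by the implicative order. A program that works for all
rational data cannot do so in a number of steps bounded in terms of $n$ and
$m$ (Section~\ref{s:tie}).
\item[(iii)] For quantum states in dimension $n\ge3$ and $2\le m\le n^2-2$,
there are explicit observables that admit no such map in the spectral
order. In the remaining cases a Scott continuous one always exists
(Section~\ref{s:quantum}).
\end{enumerate}

The difficulty is not one of approximation. Iterative scaling~\cite{dr}
converges for any number of classical observables, and there are polynomial
time approximation algorithms~\cite{sv,stv}. These results do not concern
the order, and we know of no earlier lower bound that does. Nor would it be
enough to prove, in the tradition of Liouville and Risch~\cite{risch}, that
the maximum entropy state has no closed form, because a fixed point can be
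much more complicated than its map.

What we use instead is that a monotone map must also be defined at the pure
states, which the iteration never visits. Its values there reveal, after
finitely many steps, exact information about the limit: a most likely
outcome in the classical case, and an eigenvector in our quantum example.
Ax's theorem on exponentials~\cite{ax} then shows that this information
cannot be computed. With one observable, a most likely outcome is found by
testing one sign, and this is the test $I_f(0)>0$ in Martin's formula.

\section{States, orders and algorithms}

Let $n\ge2$ and let $\Delta^n$ be the set of probability vectors in $\R^n$,
with pure states $e_1,\ldots,e_n$. The \emph{modes} of a state are its most
likely outcomes,
\[\mode(x)=\{i:x_i=\max_j x_j\}.\]
For $u\in\R^n$ we write
\[[u]=\frac{(e^{u_1},\ldots,e^{u_n})}{\sum_i e^{u_i}}
\qquad\&\qquad \osc u=\max_i u_i-\min_i u_i .\]
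The states $[u]$ are the \emph{positive} states. The indicator vector of a
set $S$ is $\one_S$, the all ones vector is $\one$, and ``decreasing'' is
meant weakly.

A system of $m$ \emph{observables}, $1\le m\le n-1$, is a real $m\times n$
matrix $A$ whose rows, together with $\one$, are linearly independent. Let
$V\subseteq\R^n$ be the span of the rows and $\one$, let $a_1,\ldots,a_n$
be the columns, and let $P\subseteq\R^m$ be the interior of their convex
hull. For $E\in P$, the \emph{maximum entropy state} $y(E)$ maximizes
$-\sum x_i\log x_i$ on $\{x\in\Delta^n:Ax=E\}$. It is standard~\cite{bn}
that $\lambda\mapsto A[A^T\lambda]$ is an analytic diffeomorphism of $\R^m$
onto $P$, and that $y(A[c])=[c]$ for all $c\in V$.

In the \emph{Bayesian order} of Coecke and Martin~\cite{cm}, $x\sqsubseteq
z$ if and only if the outcomes can be renumbered so that $x$ and $z$ are
both decreasing and
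\begin{equation}\label{bayes}
x_iz_{i+1}\le x_{i+1}z_i\qquad(1\le i<n).
\end{equation}
This makes $\Delta^n$ a \emph{dcpo}, a poset in which directed sets have
suprema, with the uniform state $\bot$ as least element.

\begin{lemma}\label{order}
In the Bayesian order:
\begin{enumerate}
\item[(i)] If $x\sqsubseteq z$, then $\mode(z)\subseteq\mode(x)$. For
$C\ne\emptyset$, we have $x\sqsubseteq\one_C/|C|$ iff
$C\subseteq\mode(x)$.
\item[(ii)] If $x\sqsubseteq z$ and $z$ is positive, then $x$ is positive.
\item[(iii)] $[u]\sqsubseteq[u']$ iff some renumbering makes both $u$ and
$u'-u$ decreasing. In that case $\osc u'=\osc u+\osc(u'-u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $z_1=\cdots=z_k>0$ in \eqref{bayes}, then $x_1\le\cdots\le x_k$, so
these are equal. If $C\subseteq\mode(x)$, sort $x$ with $C$ first; then
\eqref{bayes} holds for $z=\one_C/|C|$. (ii) If $x_i>0=x_{i+1}$, then
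\eqref{bayes} gives $z_{i+1}=0$. (iii) Take logarithms in \eqref{bayes}.
\end{proof}

A map is \emph{Scott continuous} if it is monotone and preserves directed
suprema. We use two general facts. First, every monotone self-map $\phi$ of
a dcpo with a least element has a least fixed point
$\fix(\phi)$~\cite[Ch.~8]{dp}. Applying this to $\{x:x\sqsubseteq z\}$
gives the familiar induction rule
\begin{equation}\label{park}
\phi(z)\sqsubseteq z\ \Rightarrow\ \fix(\phi)\sqsubseteq z .
\end{equation}
Second, for a closed partial order on a compact Hausdorff space, every
directed set converges as a net to its supremum~\cite[VI-1.3]{gierz}. The
Bayesian order is closed by its definition.

\begin{definition}
An \emph{exact algorithm} is a machine over $\R$ in the sense of Blum, Shub
and Smale~\cite{bss} (a finite program with real constants, arithmetic,
sign tests and loops) which may also apply $\exp$, $\log$, $\sin$ and
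$\arctan$, and list in increasing order the distinct real roots of a
nonzero polynomial. An illegal operation halts it with an error.

A \emph{fixed point algorithm} for $A$ is an exact algorithm which, for
every $E\in P$ and $x\in\Delta^n$, halts and returns a state $\phi_E(x)$,
in such a way that $\phi_E$ is monotone and $\fix(\phi_E)=y(E)$. It is
\emph{Scott continuous} if every $\phi_E$ is. It is \emph{uniform} if it
takes $A$ as a further input and works for all systems of the given size
$m\times n$.
\end{definition}

Thus the formula of~\cite{martin} is a Scott continuous fixed point
algorithm for one observable with distinct values. Its number of steps is
bounded in terms of $n$.

\section{The most likely outcome}\label{s:mode}

A monotone map discloses a mode of its least fixed point in $n$
evaluations.

\begin{proposition}\label{cycle}
Let $\phi:\Delta^n\to\Delta^n$ be monotone, and choose
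$\pi(i)\in\mode(\phi(e_i))$ for each $i$. Then $\pi^n(1)$ is a mode of
$\fix(\phi)$.
\end{proposition}
\begin{proof}
The point $\pi^n(1)$ lies on a cycle $C$ of $\pi$. Put $z=\one_C/|C|$. For
$i\in C$ we have $z\sqsubseteq e_i$, so
$\phi(z)\sqsubseteq\phi(e_i)\sqsubseteq e_{\pi(i)}$. By
Lemma~\ref{order}(i), $C\subseteq\mode(\phi(z))$, that is,
$\phi(z)\sqsubseteq z$. Then $\fix(\phi)\sqsubseteq z$ by \eqref{park}, so
$C\subseteq\mode(\fix(\phi))$.
\end{proof}

We now show that this is the only obstruction. We begin with a map that
contracts strongly but need not be monotone. It is the gradient step
of~\cite{martin} in several variables, repeated many times.

\begin{lemma}\label{contract}
Given $A$, $E\in P$ and $\varepsilon>0$, an exact algorithm can evaluate a
map $T:\R^n\to\R^n$ with
\[[T(\log y(E))]=y(E)\qquad\&\qquad
\osc(Tu-Tu')\le\varepsilon\osc(u-u').\]
\end{lemma}
\begin{proof}
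Write $y(E)=[A^T\lambda^*]$. We bound $\lambda^*$ as in~\cite{sv}. By
repeated halving and linear programming, find $\tau>0$ such that changing
any one coordinate of $E$ by $\pm\tau$ gives a point of the convex hull of
the $a_i$. Then
\[\tau|\lambda^*_j|\le\max_i\lambda^*\cdot(a_i-E)
\le\log\sum_ie^{\lambda^*\cdot(a_i-E)}\le\log n,\]
because the third expression is the entropy of $y(E)$. So $\lambda^*$ lies
in the cube $K=[-b,b]^m$, where $b=(\log n)/\tau$.

For $\lambda\in K$, every coordinate of $x=[A^T\lambda]$ is at least
$\eta=\exp(-2b\max_i\|a_i\|_1)/n$. The Jacobian of
$\lambda\mapsto A[A^T\lambda]$ is
\[\sum_{i<j}x_ix_j(a_i-a_j)(a_i-a_j)^T.\]
On $K$ its eigenvalues lie in $[\eta^2l,L]$, where $l>0$ and $L$ are the
least and greatest eigenvalues of $\sum_{i<j}(a_i-a_j)(a_i-a_j)^T$. Let
$\Pi$ be the nearest point projection onto $K$. Then
\[\psi(\lambda)=\Pi\bigl(\lambda-(A[A^T\lambda]-E)/L\bigr)\]
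fixes $\lambda^*$ and contracts $K$ by the factor $\theta=1-\eta^2l/L<1$ in
the Euclidean norm.

Compute a linear map $R$ with $RA^T=I$ and $R\one=0$. We have
$\|Ru\|\le\sqrt n\,\|R\|\osc u$ and $\osc(A^T\lambda)\le2\|A\|\|\lambda\|$.
Find $\nu$ with $2\sqrt n\,\|A\|\|R\|\theta^\nu\le\varepsilon$ and put
$Tu=A^T\psi^\nu(\Pi Ru)$.
\end{proof}

\begin{theorem}\label{equiv}
For a system of observables $A$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a fixed point algorithm for $A$.
\item[(ii)] There is a Scott continuous fixed point algorithm for $A$.
\item[(iii)] Some exact algorithm returns a mode of $y(E)$ for every
$E\in P$.
\end{enumerate}
The same equivalence holds for uniform algorithms.
\end{theorem}
\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by
Proposition~\ref{cycle}. Assume (iii). If $n=2$, linear equations determine
$y=y(E)$ and a constant map will do. So let $n\ge3$, compute a mode of $y$,
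and renumber so that it is $1$.

\emph{The map.} Take $T$ from Lemma~\ref{contract} with
$\varepsilon=1/(8n)$. Let $S$ range over the proper subsets of
$\{1,\ldots,n\}$ that contain $1$. For positive $x$ and $u=\log x$, put
\begin{align*}
g_S(u)&=\min_{i\in S}u_i-\max_{j\notin S}u_j,\\
H_S(x)&=g_S(Tu)+2\varepsilon(\osc u-\osc Tu),\\
h_S(x)&=\max\{0,H_S(x)\}.
\end{align*}
Call a state $x$ \emph{good} if it is positive and the sets $S$ with
$h_S(x)>0$ form a chain under inclusion. Call it \emph{bad} otherwise.
Define
\[\phi(x)=\begin{cases}
\bigl[\sum_Sh_S(x)\one_S\bigr]&\text{if $x$ is good,}\\
e_1&\text{if $x$ is bad.}\end{cases}\]

\emph{Monotonicity.} Let $x\sqsubseteq x'$ be positive, with logarithms
$u,u'$, and put $\delta=\osc(u'-u)=\osc u'-\osc u$. Both $g_S$ and $\osc$
are $1$-Lipschitz for the seminorm $\osc$. So $H_S(x')-H_S(x)$ differs from
$2\varepsilon\delta$ by at most $\varepsilon\delta+2\varepsilon^2\delta$,
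and
\begin{equation}\label{increment}
\varepsilon\delta/2\le H_S(x')-H_S(x)\le4\varepsilon\delta .
\end{equation}
Now let $x\sqsubseteq x'$ be arbitrary. If $x'$ is bad, then
$\phi(x)\sqsubseteq e_1=\phi(x')$, since $1$ is a mode of every value of
$\phi$. If $x'$ is good, then so is $x$, by Lemma~\ref{order}(ii) and
\eqref{increment}. Number the outcomes so that the sets with $h_S(x')>0$
are initial segments. Lemma~\ref{order}(iii) then gives
$\phi(x)\sqsubseteq\phi(x')$.

\emph{Scott continuity.} Let $D$ be directed with supremum, hence limit,
$x$. If $x$ is good, so is every $d\in D$, and $\phi(d)\to\phi(x)$ by
continuity of the $h_S$. Thus $\bigsqcup\phi(D)=\phi(x)$. If $x$ is bad, it
is enough to find a bad element of $D$. Suppose that all are good. If $x$
is positive, there are incomparable $S,S'$ with $h_S(x),h_{S'}(x)>0$, and
these inequalities hold at some $d\in D$, a contradiction. If $x$ is not
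positive, then $\osc\log d\to\infty$ along $D$. By \eqref{increment},
$h_S(d)\to\infty$ for every $S$, including $\{1,2\}$ and $\{1,3\}$. This is
again a contradiction.

\emph{The least fixed point.} We have $H_S(y)=g_S(\log y)$. This is
positive exactly when $S$ is a proper upper level set of $y$, and every
nonempty upper level set contains the mode $1$. So $y$ is good,
$\sum_Sh_S(y)\one_S$ differs from $\log y$ by a multiple of $\one$, and
$\phi(y)=y$. Let $x\sqsubseteq y$. At most $n-1$ of the $h_S(y)$ are
nonzero, so \eqref{increment} gives
\[\osc(\log y-\log\phi(x))\le\sum_S\bigl(h_S(y)-h_S(x)\bigr)
\le\tfrac12\osc(\log y-\log x).\]
Taking $x=\fix(\phi)$ shows that $\fix(\phi)=y$.
\end{proof}

\begin{corollary}\label{positive}
If $m=1$ or $m\ge n-2$, there is a uniform Scott continuous fixed point
algorithm.
\end{corollary}
\begin{proof}
We compute a mode. If $m=1$, the multiplier has the sign of $E-A\bot$, so
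any $i$ that maximizes $(E-A\bot)a_i$ is a mode. If $m=n-1$, linear
equations determine $y(E)$.

If $m=n-2$, the states with $Ax=E$ form a segment $\{p+sv\}$ whose interior
points are positive. Cut it at the finitely many interior points where two
of the functions $p_i+sv_i$ meet without being identical. Entropy is
strictly concave, so the signs of its derivative
$-\sum_iv_i\log(p_i+sv_i)$ at the cuts identify a closed piece containing
$y(E)$. A mode at the midpoint of that piece is a mode on all of it.
\end{proof}

\section{Elementary functions}

To show that a mode cannot always be computed, we need to know what exact
algorithms can do. In this section analytic functions have real arguments
and complex values. Those on a connected open set $W\subseteq\R^k$ form an
integral domain, and we work in its fraction field $\mathcal M(W)$.
Transcendence degrees are over $\C$ unless another field is shown.

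\begin{definition}
A \emph{tower} over a field $L_0$, where
$\C\subseteq L_0\subseteq\mathcal M(W)$, is a finite sequence of analytic
functions $G_j$, with fields $L_j=L_{j-1}(G_j)$, in which each step is
designated as one of two kinds. In an \emph{algebraic} step, $G_j$ is
algebraic over $L_{j-1}$. In an \emph{exponential} step, $G_j=e^{G_i}$ or
$e^{G_j}=G_i$ for some $i<j$; we then write $u_j$ for the exponent, which
is $G_i$ or $G_j$ respectively. Let $U_j$ be the $\Q$-span, modulo
constants, of the exponents $u_i$ with $i\le j$.

A function is \emph{elementary} if it occurs in a tower over the field
generated by $\C$ and the coordinate functions.
\end{definition}

\begin{theorem}[Ax {\cite[Theorem 3]{ax}}]\label{ax}
If analytic functions $f_1,\ldots,f_s$ on $W$ are linearly independent over
$\Q$ modulo constants, and their Jacobian has generic rank $k$, then
\[\td\C(f_1,\ldots,f_s,e^{f_1},\ldots,e^{f_s})\ge s+k.\]
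\end{theorem}

A tower acquires an exponential only from its exponent, and an exponent
only from its exponential. The next lemma describes what happens when both
are out of reach.

\begin{lemma}\label{tower}
Let $f_1,\ldots,f_d$ be analytic on $W\subseteq\R^k$ and linearly
independent over $\Q$ modulo constants, with Jacobian of generic rank $k$
and $\td\C(f_1,\ldots,f_d)=k$. Let $F$ be the algebraic closure in
$\mathcal M(W)$ of the field generated over $\C$ by the $f_i$ and
$e^{f_i}$. Suppose that $\C\subseteq L_0\subseteq F$ is a field such that
\begin{quote}
$(*)$ for every nonzero integer combination $\gamma$ of the $f_i$, the
functions $\gamma$ and $e^\gamma$ are algebraically independent over $L_0$.
\end{quote}
Then in every tower over $L_0$ we have $\td(L_j/L_0)=\dim U_j$, and every
element of $L_j\cap F$ is algebraic over $L_0$.
\end{lemma}
\begin{proof}
Each step raises the transcendence degree by at most one. An exponential
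step with $U_j=U_{j-1}$ does not raise it, since $u_j$ and $e^{u_j}$ are
then both algebraic over $L_{j-1}$. So $\td(L_j/L_0)\le\dim U_j$.

Let $H$ be the $\Q$-span of the $f_i$ modulo constants, and put
$w_j=\dim(U_j\cap H)$. Extend $f_1,\ldots,f_d$ by some of the $u_i$ to a
basis of $U_j+H$. Theorem~\ref{ax} gives
$\td(L_jF)\ge\dim U_j+d-w_j+k$. Since $\td F\le d+k$,
\begin{equation}\label{count}
\dim U_j-w_j\le\td(L_jF/F)\le\td(L_j/L_0)\le\dim U_j .
\end{equation}
Suppose that $w_j=1$. Then some nonzero integer combination $\gamma$ of the
$f_i$ differs by a constant from an integer combination of the $u_i$,
$i\le j$. Hence $\gamma,e^\gamma\in L_j\cap F$, and $(*)$ gives
\[\td(L_jF/F)\le\td\bigl(L_j/L_0(\gamma,e^\gamma)\bigr)\le\dim U_j-2,\]
contrary to \eqref{count}. But $w_0=0$, and $w_j$ grows by at most one at
each step. So $w_j=0$ for all $j$, and equality holds throughout
\eqref{count}. An element of $L_j\cap F$ transcendental over $L_0$ would
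make the middle inequality strict.
\end{proof}

Call a continuous map $\Gamma$ from a nonempty manifold $W$ to a Euclidean
space \emph{thick} if, for every nonzero elementary function $G$ on an open
ball $N$, the function $G\circ\Gamma$ does not vanish identically on any
nonempty open subset of $\Gamma^{-1}(N)$. For example, the inclusion of an
open set is thick. The next lemma adapts the usual generic path argument
for real machines~\cite{bss}, \cite[Lemma 2.1]{ckm}.

\begin{lemma}\label{path}
If $\Gamma$ is thick and an exact algorithm halts at every point of
$\Gamma(W)$, then there is an open ball meeting $\Gamma(W)$ on which the
algorithm follows a single path and computes only elementary functions.
\end{lemma}
\begin{proof}
We construct open balls $N_0\supseteq N_1\supseteq\cdots$ and compact sets
$W_0\supseteq W_1\supseteq\cdots$ with nonempty interior and
$\Gamma(W_s)\subseteq N_s$, such that the first $s$ steps are the same
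throughout $N_s$ and produce elementary functions on $N_s$. Given a nonzero
elementary $G$ on $N_s$, we can shrink $N_s$ and $W_s$ until $G$ has no
zeros: by thickness, $G(\Gamma(w))\neq0$ for some interior point $w$ of
$W_s$.

So the argument of a test, a divisor, or the argument of a logarithm may be
assumed to vanish identically or to have constant sign. The step then has
the same effect throughout the ball. If it is legal, its result is
elementary. The same holds for the ring operations and $\exp$, and for
$\sin$ and $\arctan$, which are expressed by complex exponentials and
logarithms.

For root extraction, suppose the polynomial is not identically zero. Factor
it into a leading coefficient and monic irreducibles over the field
generated over $\R$ by the functions computed so far. Shrink until the
leading coefficient, the denominators in the factors, and the discriminant
of the product of the distinct factors have no zeros. The distinct real
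roots are then constant in number, analytic, and algebraic over that field.

If this construction never reached a halt, the algorithm would run forever
at $\Gamma(w)$ for any $w$ in the nonempty set $\bigcap_sW_s$.
\end{proof}

\section{A tie that cannot be detected}\label{s:tie}

\begin{definition}\label{hidden}
The system $A$ has a \emph{hidden tie} if, after renumbering the outcomes,
\begin{enumerate}
\item[(a)] $a_1\ne a_2$, and there is $c\in V$ with $c_1=c_2=0$ for which
$c_3,\ldots,c_n$ are negative and linearly independent over $\Q$;
\item[(b)] the matrix $B$ whose rows are $\one$, $e_1-e_2$ and the rows of
$A$ has rank $m+2$, and keeps this rank when any one of the columns
$3,\ldots,n$ is deleted.
\end{enumerate}
\end{definition}

\begin{example}\label{die}
For the mean and second moment of our die, $a_{k+1}=(\sqrt k,k)$ with
$0\le k\le5$. Condition (a) holds with
\[c=(0,\,0,\,\sqrt2-2,\,\sqrt3-3,\,-2,\,\sqrt5-5).\]
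For $3\le i<j$, columns $1,2,i,j$ of $B$ are dependent exactly when the
point $(a_1+a_2)/2=(1/2,1/2)$ lies on the line through $a_i$ and $a_j$.
That point is above the parabola $\{(t,t^2)\}$, while at $t=1/2$ the line
is below it. So (b) holds. The same argument applies to the first five
faces alone.
\end{example}

\begin{lemma}\label{generic}
If $2\le m\le n-3$ and the entries of $A$ are algebraically independent
over $\Q$, then $A$ has a hidden tie.
\end{lemma}
\begin{proof}
No three columns are collinear. Renumber so that $[a_1,a_2]$ is an edge of
their convex hull. Then
\[\Lambda_A=\{\lambda:\lambda\cdot a_1=\lambda\cdot a_2>\lambda\cdot a_i
\text{ for all }i\ge3\}\]
is a nonempty open subset of $(a_2-a_1)^\perp$. Since $m\ge2$, algebraic
independence implies that no nontrivial integer combination of the
$a_i-a_1$, $i\ge3$, is a multiple of $a_2-a_1$. So
$c_i=\lambda\cdot(a_i-a_1)$ satisfies (a) for all $\lambda\in\Lambda_A$
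outside countably many proper subspaces, hence for a dense subset of
$\Lambda_A$.

For (b), keep columns $1,2$ and any $m$ of the $n-3$ other columns that
remain. The determinant is an integer polynomial in the entries of $A$. It
is a nonzero polynomial, since it equals $\pm2$ when $a_1=a_2=0$ and the
other $m$ columns of $A$ are the standard basis.
\end{proof}

\begin{proposition}\label{thick}
If $A$ has a hidden tie, the curve $\Gamma(t)=A[tc]$, $t>0$, is thick.
\end{proposition}
\begin{proof}
Fix an open interval $W$ whose image lies in an open ball $N$. Put
$x=[tc]$, and for $i\ge3$ put $f_i=c_it$ and $X_i=e^{f_i}=x_i/x_1$. By
Theorem~\ref{ax}, $t,X_3,\ldots,X_n$ are algebraically independent. Since
$\C(X_3,\ldots,X_n)=\C(x_3,\ldots,x_n)$, the curve $x(W)$ is Zariski dense
in the affine space $\{z\in\C^n:z_1=z_2,\ \sum z_i=1\}$. By (b), $A$ maps
this space onto $\C^m$. Thus $\Gamma_1,\ldots,\Gamma_m$ are algebraically
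independent. Let $L_0=\C(\Gamma_1,\ldots,\Gamma_m)$.

\emph{The field $L_0$ satisfies $(*)$.} By (b), no coordinate $i\ge3$
vanishes identically on $\ker B$. Choose $v\in\ker B$ with $v_3,\ldots,v_n$
all nonzero. Let $D$ be the derivation of $\C(x_3,\ldots,x_n)$ over $\C$
with $Dx_i=v_i$ for $i\ge3$. Since $Bv=0$, this equation also holds for
$i=1,2$, and $D\Gamma=Av=0$. So $D$ kills every element algebraic over
$L_0$. For a nonzero integer combination $\gamma=\sum k_if_i$,
\[x_1\frac{De^\gamma}{e^\gamma}
=\sum_{i\ge3}k_i\Bigl(\frac{v_i}{X_i}-v_1\Bigr)\ne0 .\]
Hence $e^\gamma$ is transcendental over $L_0$. And $\gamma$, a nonzero
multiple of $t$, is transcendental over
$\C(X_3,\ldots,X_n)\supseteq L_0(e^\gamma)$.

\emph{Restriction to the curve is injective.} Let $G_1,G_2,\ldots$ be a
tower on $N$ over $\C(E_1,\ldots,E_m)$. Put
$R_j=\C[E_1,\ldots,E_m,G_1,\ldots,G_j]$ and write
$\bar G=G\circ\Gamma|_W$. We prove by induction that $G\mapsto\bar G$ is
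injective on $R_j$, which gives the proposition. We have just seen this for
$R_0$. Assume it for $R_{j-1}$. Nonzero polynomials over $R_{j-1}$ then
remain nonzero, so $\bar G_1,\ldots,\bar G_j$ is a tower over $L_0$ with
steps of the same kinds. Let $L_i$ and $U_i$ refer to this tower.

A surjection of finitely generated domains over $\C$ is injective if it
does not lower the transcendence degree. So injectivity on $R_j$ can fail
only if $G_j$ is transcendental over $R_{j-1}$ while $\bar G_j$ is
algebraic over $L_{j-1}$. Suppose so. The step is exponential, and
Lemma~\ref{tower} gives $U_j=U_{j-1}$. Hence there are integers $k\neq0$
and $k_i$, and a constant $\beta$, such that both
\[ku_j=\beta+\sum_{i<j}k_iu_i\qquad\&\qquad
(e^{u_j})^k=e^\beta\prod_{i<j}(e^{u_i})^{k_i}\]
hold along the curve. One of $u_j,e^{u_j}$ lies in $R_{j-1}$. After
clearing denominators, the corresponding equation is a relation in
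$R_{j-1}$, so by induction it holds on all of $N$. Since $N$ is connected
and the first equation holds along the curve, both then hold on $N$. This
makes $G_j$ algebraic over $R_{j-1}$, a contradiction.
\end{proof}

The lower bound needs very little from the order, only that
\begin{equation}\label{pure}
x\sqsubseteq e_i\ \Leftrightarrow\ i\in\mode(x).
\end{equation}
This holds for the Bayesian order. It also holds for the implicative
order~\cite{cont}, in which $x\sqsubseteq z$ means that $x_i<z_i$ only for
$i\in\mode(x)$.

\begin{theorem}\label{lower}
Let $A$ have a hidden tie, and give $\Delta^n$ any dcpo order with a least
element that satisfies \eqref{pure}. If an exact algorithm evaluates a
monotone map $\phi_E:\Delta^n\to\Delta^n$ for every $E\in P$, then
$\fix(\phi_E)\ne y(E)$ for all $E$ in some nonempty open set.
\end{theorem}
\begin{proof}
Consider the algorithm which, given $E$, computes $\phi_E(e_1)$ and tests
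whether $1$ is one of its modes.

If the answer is yes, then $\phi_E(e_1)\sqsubseteq e_1$, so
$1\in\mode(\fix(\phi_E))$ by \eqref{park}. If the answer is no, then
$\phi_E(e_1)\sqsubseteq e_j$ for some $j\ne1$. In this case
$\fix(\phi_E)\sqsubseteq e_1$ implies
$\fix(\phi_E)\sqsubseteq\phi_E(e_1)\sqsubseteq e_j$, so
$\mode(\fix(\phi_E))\ne\{1\}$.

By Proposition~\ref{thick} and Lemma~\ref{path}, the answer is constant
near some point $A[tc]$ with $t>0$. The modes of $[tc]$ are $1$ and $2$.
Since $a_1\ne a_2$, arbitrarily small perturbations of $tc$ within $V$
break this tie in either direction. So every neighborhood of $A[tc]$
contains a nonempty open set where $\mode(y(E))=\{1\}$ and another where
$\mode(y(E))=\{2\}$. On one of the two, $\fix(\phi_E)\ne y(E)$.
\end{proof}

With Example~\ref{die}, this proves the claim about the die. With
Lemma~\ref{generic} and Corollary~\ref{positive}, it settles the classical
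question.

\begin{theorem}\label{classical}
Let $1\le m\le n-1$. In the Bayesian order, a uniform Scott continuous
fixed point algorithm exists if and only if $m=1$ or $m\ge n-2$. If
$2\le m\le n-3$, then Lebesgue almost every $A$ has no fixed point
algorithm at all.
\end{theorem}

A hidden tie requires irrational entries, but the obstruction can still be
seen on rational data.

\begin{proposition}
Let $2\le m\le n-3$. No exact algorithm with input $(A,E,x)$ meets the
requirements of a fixed point algorithm for all rational $A$ and rational
$E\in P$ within a number of steps that depends only on $n$ and $m$.
\end{proposition}
\begin{proof}
Let $W$ be the manifold of pairs $(A,\lambda)$, where $A$ is a system with
$a_1\ne a_2$ and $\lambda\in\Lambda_A$. We claim that
$\Gamma(A,\lambda)=(A,A[A^T\lambda])$ is thick. Suppose that a nonzero
elementary $G$ vanishes on the image of a nonempty open $W'\subseteq W$.
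For almost every $A$ whose slice of the ball is nonempty, $G(A,\cdot)$ is
nonzero and elementary. Indeed, by Fubini's theorem, neither $G$ nor the
leading coefficient of any algebraic step in its tower vanishes identically
on that slice. The projection of $W'$ to the matrices is open, so it
contains such an $A$ with algebraically independent entries. By the proof
of Lemma~\ref{generic}, some $(A,\lambda)\in W'$ gives a hidden tie with
$c_i=\lambda\cdot(a_i-a_1)$. Then $G(A,A[tc])=0$ for $t$ near $1$, contrary
to Proposition~\ref{thick}.

Given an algorithm as in the statement, cut it off at its time bound, so
that it halts on all real inputs. Follow it by the test in the proof of
Theorem~\ref{lower}. By Lemma~\ref{path}, the outcome is constant on a ball
meeting $\Gamma(W)$. The map $(A,\lambda)\mapsto(A,A[A^T\lambda])$, with
$\lambda$ now unrestricted, is a local diffeomorphism. So this ball
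contains open sets, and hence rational pairs $(A,E)$, where the only mode
is $1$, and others where the only mode is $2$. The algorithm fails on one
of these pairs.
\end{proof}

\section{Quantum states}\label{s:quantum}

Let $\Omega^n$ be the set of $n\times n$ density matrices. In the
\emph{spectral order}, $\rho\sqsubseteq\rho'$ if some orthonormal basis
diagonalizes both and the diagonal of $\rho$ is below that of $\rho'$ in
the Bayesian order. This is a dcpo with least element $I/n$~\cite{cm}. The
order is closed because the unitary group is compact.

Observables are now Hermitian matrices $A_1,\ldots,A_m$ which, together
with $I$, are linearly independent. Thus $1\le m\le n^2-1$. Let $P$ be the
interior of the set of expectation vectors $(\tr\rho A_j)_j$, and write
$[H]=e^H/\tr e^H$. The map taking $\lambda$ to the expectation vector $E$
of $[\sum\lambda_jA_j]$ is an analytic diffeomorphism of $\R^m$ onto $P$,
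and this state is the maximizer $y(E)$ of von Neumann
entropy~\cite{wichmann}. Fixed point algorithms are defined as before, with
complex numbers stored as pairs of reals.

\begin{theorem}\label{quantum}
Let $1\le m\le n^2-1$. In the spectral order, a uniform Scott continuous
fixed point algorithm exists if $m=1$, $m=n^2-1$ or $n=2$. In every other
case there are $m$ observables with no fixed point algorithm.
\end{theorem}
\begin{proof}
\emph{The positive cases.} If $m=n^2-1$, linear equations determine $y(E)$.
If $n=2$, the states form a Euclidean ball on which entropy decreases with
the distance from $I/2$, so $y(E)$ is the orthogonal projection of $I/2$
onto the affine space of constraints. In both cases a constant map will do.

For $m=1$ we follow~\cite{martin}. After a change of sign, assume that
$E\ge\tr A_1/n$. Let $\delta$ be the difference of the extreme eigenvalues
of $A_1$, and put
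\[\iota(t)=t-\bigl(\tr(A_1[tA_1])-E\bigr)/\delta^2,\qquad
\iota(\infty)=\infty .\]
The derivative of $\tr(A_1[tA_1])$ is a variance, lying in
$(0,\delta^2/4]$. So $\iota$ is a continuous increasing self-map of
$[0,\infty]$, and its only fixed points are the multiplier and $\infty$.
Let $\ell(\rho)\in[0,\infty]$ be the logarithm of the ratio of the greatest
to the least eigenvalue of $\rho$, and extend $t\mapsto[tA_1]$ continuously
to $\infty$. Both maps are continuous, both are monotone by
Lemma~\ref{order}, and $\ell([tA_1])=t\delta$. Hence
$\rho\mapsto[\iota(\ell(\rho)/\delta)A_1]$ is Scott continuous with least
fixed point $y(E)$.

\emph{The example.} Let $n\ge3$ and $2\le m\le n^2-2$. On
$\C^2\oplus\C^{n-2}$ put
\[A_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\oplus I\qquad\&\qquad
A_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus0 .\]
For $n=3$ this is, up to a change of basis, the pair used by Weis and
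Knauf~\cite{wk} to show that maximum entropy inference can be discontinuous
on the boundary of $P$. We stay inside $P$, where it is analytic. The
direct sums of a real symmetric $2\times2$ matrix and a real scalar matrix
form a four dimensional space $J$. Take $A_3,\ldots,A_m$ linearly
independent and orthogonal to $J$ for the trace form.

For $\lambda\in\R$ and $\mu>0$, the state $y=[\lambda A_1+\mu A_2]$ lies in
$J$. So it is $y(E)$ for a vector $E=(E_1,E_2,0,\ldots,0)$, and
$(E_1,E_2)$ ranges over an open set $O\subseteq\R^2$ on which $\lambda,\mu$
are analytic coordinates. Put
\[r=\sqrt{\lambda^2+\mu^2},\qquad\kappa=\lambda/r,\qquad
X=e^r,\qquad Y=e^\lambda,\]
\[Z=X+X^{-1}+(n-2)Y,\qquad s=(X-X^{-1})/Z,\qquad p=(n-2)Y/Z.\]
The eigenvalues of $\lambda A_1+\mu A_2$ are $r>\lambda>-r$. The outer two
are simple, with eigenprojections $Q_+$ and $Q_-$. Since
$\tr(Q_\pm A_1)=\pm\kappa$ and $\tr(Q_\pm A_2)=\pm\mu/r$,
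\begin{equation}\label{moments}
E_1=s\kappa+p\qquad\&\qquad E_2^2=s^2(1-\kappa^2).
\end{equation}

\emph{One evaluation reveals $\kappa$.} Let $\phi$ be monotone with least
fixed point $y$. By Lemma~\ref{order}(ii) and (iii), the states below $y$
are exactly
\[\rho(\alpha,\beta)=[\alpha Q_++\beta(I-Q_-)],\qquad
0\le\alpha\le r-\lambda,\quad0\le\beta\le r+\lambda,\]
and they are ordered coordinatewise. Let $z=\rho(0,r+\lambda)$, which is
strictly below $y$. Then $\phi(z)\sqsubseteq y$, while
$\phi(z)\not\sqsubseteq z$ by \eqref{park}. So $\phi(z)=\rho(\alpha,\beta)$
with $\alpha>0$. Its greatest eigenvalue is therefore simple, with
eigenprojection $Q_+$.

Let $\omega$ be the projection onto the third coordinate axis. This axis
lies in the top eigenspace of $z$, so $z\sqsubseteq\omega$ and
$\phi(z)\sqsubseteq\phi(\omega)$. By Lemma~\ref{order}(i), the top
eigenprojection of $\phi(\omega)$ is also $Q_+$. Since $\omega$ does not
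depend on $E$, a fixed point algorithm would let us compute
$\kappa=\tr(Q_+A_1)$ exactly from $(E_1,E_2)\in O$. By Lemma~\ref{path},
$\kappa$ would be elementary on some ball $N\subseteq O$.

\emph{But $\kappa$ is not elementary.} We apply Lemma~\ref{tower} on $N$,
with $(f_1,f_2)=(r,\lambda)$ and $L_0=\C(E_1,E_2)$. The functions
$r,\lambda$ are local coordinates, so $\td F=4$ by Theorem~\ref{ax}, and
$L_0\subseteq F$ by \eqref{moments}. From
$1-p\pm s=2X^{\pm1}/Z$ we see that $X$, $Z$ and $Y$ lie in the algebraic
closure $K$ of $\C(s,p)$ in $F$. Hence $r,\kappa,s,p$ is a transcendence
basis of $F$. Define a derivation of $F$ over $\C$ by
\[Dr=0,\qquad Dp=1,\qquad Ds=-\kappa,\qquad D\kappa=-(1-\kappa^2)/s .\]
By \eqref{moments}, $DE_1=DE_2=0$. So $D$ kills every element algebraic
over $L_0$, and in particular $\kappa$ is transcendental over $L_0$.

It remains to check $(*)$. Let $\gamma=ar+b\lambda$ with integers $a,b$ not
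both zero. Then $e^\gamma=X^aY^b$ is a nonconstant element of $K$, and
\[De^\gamma=\partial_pe^\gamma-\kappa\,\partial_se^\gamma .\]
The two partial derivatives lie in $K$ and are not both zero, while
$\kappa\notin K$. So $De^\gamma\ne0$, and $e^\gamma$ is transcendental over
$L_0$. Finally, every element of $L_0(e^\gamma)$ is algebraic over
$\C(\kappa,s,p)$, and $\gamma=r(a+b\kappa)$ is not. This proves $(*)$. By
Lemma~\ref{tower}, $\kappa$ lies in no tower over $L_0$.
\end{proof}

The quantum failure is of a stronger kind than the classical one. It
already occurs for two $3\times3$ matrices with entries $0,\pm1$, and the
proof applies unchanged to any nonempty open subset of $O$. It cannot be
avoided by staying away from a curve of ties.

\section{Closing remarks}

The orders and their basic properties are due to Coecke and Martin, the
iteration for one observable to Martin, and the transcendence theorem to
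Ax. Counting transcendence degrees along a tower is in the spirit of
Risch's structure theorem~\cite{risch}. What we believe to be new is the
equivalence in Theorem~\ref{equiv}, the lower bounds, and the resulting
classifications in Theorems~\ref{classical} and~\ref{quantum}.

Two limits should be kept in mind. The lower bounds concern exact
evaluation, and do not restrict methods that only approximate the map or
the state. And the map of Theorem~\ref{equiv} is there to show that the
mode is the only obstruction. It contains a loop whose length depends on
the data, and we do not offer it as a numerical method. We do not know
whether a mode computed in a bounded number of steps always yields a Scott
continuous map computed in a bounded number of steps.

\end{document}
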